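# Nonconvex Sparse Learning under Coordinatewise Smoothness via Accelerated Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an accelerated stochastic algorithm for minimizing an average of $n$ functions under a cardinality constraint. Under restricted strong convexity, it comes within any $\varepsilon>0$ of the best $k^*$-sparse objective value with an $\mathcal O(\bar\kappa k^*)$-sparse output. The condition number $\bar\kappa$ involves only the average smoothness along single coordinates. The cost is $\mathcal O\big((n+\sqrt{n\kappa_{k^*}\log(ed/k^*)})\log(1/\varepsilon)\big)$ component gradients, where $\kappa_{k^*}$ involves smoothness only at the target sparsity. The result covers single-sample updates and strongly correlated designs, where the theory of variance reduced hard thresholding is vacuous. For least squares with bounded entries, the number of passes over the data does not depend on any condition number.

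## 1 Introduction

Many high dimensional estimators are defined by a loss that is a sum over samples, together with a limit on the number of active variables. This leads to the nonconvex problem

$$\min_{\theta\in\mathbb R^d}\ \mathcal F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)\quad\text{subject to }\|\theta\|_0\le k. \tag{1.1}$$

Since (1.1) is NP-hard, one looks for a $k$-sparse vector that competes with every $k^*$-sparse vector $\theta^*$, for some $k\ge k^*$.

Li, Arora, Liu, Haupt and Zhao (2016) introduced stochastic variance reduced gradient hard thresholding (SVRG-HT) for this task. Suppose that $\mathcal F$ is $\mu$-strongly convex along $s$-sparse directions and that each $f_i$ is $\rho_q^+$-smooth along $q$-sparse directions. Write $\kappa_q=\rho_q^+/\mu$. Their Theorem 3.7 takes $s=2k+k^*$ and $k\ge C\kappa_s^2k^*$. With $\mathcal O((n+\kappa_s)\log(1/\varepsilon))$ component gradients, it reaches $\mathcal F(\theta^*)$ up to an error floor determined by $\nabla\mathcal F(\theta^*)$. The stochastic methods of Shen and Li (2018) and Zhou, Yuan and Feng (2018) also need sparsity quadratic in the condition number.

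With full gradients, Liu and Barber (2020) and Axiotis and Sviridenko (2022) made the sparsity linear in the level-$s$ condition number of $\mathcal F$. However, smoothness at level $s$ can grow as fast as $s$, so even the linear requirement $s>\kappa_sk^*$ may have no solution $s\le d$. Least squares gives two examples, both modeled on the experiments of Li et al. (2016).

* *Small batches.* Let each $f_i$ contain $b$ samples. The trace of an $s\times s$ principal block of $\nabla^2\mathcal F$ lies between $s\mu$ and $b\rho_s^+$. Thus $b=1$ forces $\kappa_s\ge s$ for every design.
* *Correlated variables.* If $\nabla^2\mathcal F=\frac12(I+\mathbf 1\mathbf 1^\top)$, then $\kappa_s>s$ for every batch size.

The closest result that avoids this obstacle is the ARHT algorithm of Axiotis and Sviridenko (2021). It attains sparsity $(12\tilde\kappa+6)k^*$, where $\tilde\kappa$ uses the smoothness of $\mathcal F$ along 2-sparse directions. It exchanges one coordinate at a time, and needs $\widetilde{\mathcal O}(\tilde\kappa k^*)$ full gradients and as many restricted minimizations.

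We show that sparsity of this order is compatible with an accelerated stochastic rate. Our accelerated variance reduced thresholding algorithm (AVRT) improves on the SVRG-HT theorem in four ways.

1. The output sparsity and the level $s$ drop from order $\kappa_s^2k^*$ to order $\bar\kappa k^*$. Here $\bar\kappa\le\kappa_3$, and $\bar\kappa\le3/\mu$ for least squares with normalized columns, whatever the batch size and the correlations.
2. The factor $n+\kappa_s$ becomes $n+\sqrt{n\kappa_{k^*}\log(ed/k^*)}$. In the setting of SVRG-HT, the dimension-free factor $n+\sqrt{n\kappa_s}$ is also available.
3. The objective bound has no error floor, either in expectation or with high probability.
4. The estimation error bound is smaller by a factor of order $\kappa_s$.

Section 2 describes AVRT, and Section 3 states its guarantees. Section 4 compares them with earlier work. Section 5 proves the main results, and the Appendix proves the lemmas.

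## 2 Algorithm

**Notation** The operator $\mathcal H_q$ keeps the $q$ entries of largest magnitude, and $\mathbf e_j$ is the $j$-th basis vector. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. We write

$$\|v\|_{(q)}=\|\mathcal H_q(v)\|_2,\qquad N_q(v)=\|v\|_2+\|v\|_1/\sqrt q,\qquad D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

Throughout, $1\le k^*\le d$, the parameter $\xi\in(0,1]$ is fixed, $K=(1+\xi)k^*$, and $\nu=\xi/3600$.

**Thresholding** We use one of two parameter settings. Option I is the main one, and Option II gives the dimension-free rate.

| | $r$ | $a$ | $\chi$ | $M$ |
|---|---|---|---|---|
| Option I | $1+\frac{\log(1+\xi)}{\log(ed/k^*)}$ | $0$ | $\frac{r-1}{r+1}$ | $(1+\xi)K$ |
| Option II | $1$ | $\frac{\xi}{1+\xi}$ | $a$ | $K$ |

Let $\mathcal W=\{w\in[0,1]^d:\sum_jw_j^r\le K\}$. With $0/0=0$ and $t/0=\infty$ for $t>0$, define

$$\|x\|^2=\min_{w\in\mathcal W}\sum_j\frac{x_j^2}{w_j},\qquad \Phi(x)=\|x\|^2-\|x\|_2^2,\qquad \omega(x)=\frac{1-a}2\|x\|^2+\frac a2\|x\|_2^2. \tag{2.1}$$

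Since $x^2/w$ is jointly convex, $\|\cdot\|$ is a norm. For $r=1$ it is the $K$-support norm (Argyriou et al., 2012; McDonald et al., 2016). Taking an exponent slightly above one follows Nemirovski and Yudin (1983). We have

$$\sum_jw_j\le M\le4k^*\ \ (w\in\mathcal W),\qquad \|v\|_2\le\|v\|,\qquad \|v\|_1^2\le M\|v\|^2,\qquad |\langle g,v\rangle|\le2\|g\|_{(k^*)}\|v\|. \tag{2.2}$$

The first bound follows from Hölder's inequality, which gives $\sum_jw_j\le K(d/K)^{1-1/r}\le K(ed/k^*)^{r-1}=M$. The second holds because $w_j\le1$, and it is an equality when $\|v\|_0\le k^*$. The last two follow from Cauchy–Schwarz and $\sum_jw_jg_j^2\le(M/k^*)\|g\|_{(k^*)}^2$.

In place of hard thresholding we use

$$\mathcal T(g)=\arg\max_z\{\langle g,z\rangle-\omega(z)\},$$

so that $z=\mathcal T(g)$ exactly when $g\in\partial\omega(z)$.

**Algorithm** AVRT works on the surrogate

$$G=\mathcal F+\tfrac{(1-a)\mu}2\Phi=h+\mu\omega,\qquad h=\mathcal F-\tfrac\mu2\|\cdot\|_2^2,$$

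which equals $\mathcal F$ on $k^*$-sparse vectors and need not be convex. The function $\omega$ serves as both the penalty and the mirror map. The last iterate is rounded to a sparse vector. The inputs $\mu$ and $\bar\kappa\ge1$ are defined in Section 3.

---
**Algorithm 1** Accelerated Variance Reduced Thresholding (AVRT)

**Input:** $\mu$, momentum $\tau$, iteration count $T$. Set $\eta=\tau/n$ and $x_0=z_0=g_0=0$.

**For** $t=0,\dots,T-1$:

* (S1) Set $y_t=(1-\tau)x_t+\tau z_t$, and draw $i_t$ uniformly from $\{1,\dots,n\}$.
* (S2) Set $v_t=\nabla f_{i_t}(y_t)-\nabla f_{i_t}(x_t)+\nabla\mathcal F(x_t)$.
* (S3) Set $g_{t+1}=(1-2\eta)g_t+2\eta(y_t-v_t/\mu)$ and $z_{t+1}=\mathcal T(g_{t+1})$.
* (S4) Independently, with probability $1/n$, set $x_{t+1}=(1-\tau)x_t+\tau z_{t+1}$. Otherwise set $x_{t+1}=x_t$.

**Output:** $\widehat\theta=\mathrm{Round}(x_T)$.

---
**Algorithm 2** $\mathrm{Round}(x)$

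Take a minimizer $w$ in (2.1) and let $c=(1+\xi)\bar\kappa/(1-a)$. For $j\in\mathrm{supp}(x)$, set $\widehat\pi_j=\pi_j=\min\{1,cw_j\}$.

**While** at least three entries of $\widehat\pi$ lie in $(0,1)$:

* Choose $p\ne0$, supported on three such entries, with $\sum_jp_j=0$ and $\sum_jp_j\nabla_j\mathcal F(x)x_j/\pi_j=0$.
* Let $t_+,t_->0$ be maximal such that $\widehat\pi+t_+p$ and $\widehat\pi-t_-p$ have entries in $[0,1]$.
* Move $\widehat\pi$ to the first point with probability $t_-/(t_++t_-)$, and to the second otherwise.

**Output:** $\widehat\theta_j=x_j\widehat\pi_j/\pi_j$ on $\mathrm{supp}(x)$, and $\widehat\theta_j=0$ elsewhere.

---

The full gradient is recomputed only when $x_t$ changes, so AVRT uses at most $n+3T$ component gradients in expectation. Algorithm 2 stops after at most $d$ moves.

The operator $\mathcal T$ is explicit. If $\|g\|_0\le K$, then $\mathcal T(g)=g$. Otherwise the KKT conditions give $\mathcal T(g)_j=g_jw_j/(1-a+aw_j)$, where

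$$w_j=\min\{1,(|g_j|/\lambda)^{2/(r-1)}\}\ \text{ (Option I)},\qquad w_j=\min\{1,(|g_j|/\lambda-1+a)_+/a\}\ \text{ (Option II)},$$

and $\lambda$ solves $\sum_jw_j^r=K$. Similarly, for $\|x\|_0>K$ the minimizer in (2.1) has the form $w_j=\min\{1,(|x_j|/\lambda)^{2/(r+1)}\}$. In each case $\lambda$ is found by sorting, in $\mathcal O(d\log d)$ operations.

## 3 Theory

All $f_i$ are continuously differentiable. The first two conditions are those of Li et al. (2016).

**Definition 3.1** (Restricted Strong Convexity). $\mathcal F$ has constant $\mu=\rho_s^->0$ at level $s$ if $D_{\mathcal F}(x,y)\ge\frac\mu2\|x-y\|_2^2$ whenever $\|x-y\|_0\le s$.

**Definition 3.2** (Restricted Strong Smoothness). The components have constant $\rho_q^+$ at level $q$ if $D_{f_i}(x,y)\le\frac{\rho_q^+}2\|x-y\|_2^2$ for all $i$ whenever $\|x-y\|_0\le q$. We set $\kappa_q=\rho_q^+/\mu$.

**Definition 3.3** (Coordinatewise Smoothness). Let $\ell_{ij}$ satisfy $D_{f_i}(y+t\mathbf e_j,y)\le\ell_{ij}t^2/2$ for all $y$ and $t$, and let $\ell=\max_j\frac1n\sum_i\ell_{ij}$. Let $\bar\rho\ge\ell$ be any number with $D_{\mathcal F}(x,y)\le\frac{\bar\rho}2\|x-y\|_2^2$ whenever $\|x-y\|_0\le3$. We set $\bar\kappa=\bar\rho/\mu$.

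One may always take $\bar\rho=\rho_3^+$. When $s\ge3$, one may also take $\bar\rho=3\ell$, because Jensen's inequality gives $D_{\mathcal F}(y+v,y)\le\frac13\sum_jD_{\mathcal F}(y+3v_j\mathbf e_j,y)$ for 3-sparse $v$.

Our standing assumptions are that these constants exist and that, for some $\beta\ge0$,

$$s\ge43200\,\bar\kappa k^*/\xi,\qquad D_{f_i}(x,y)\ge-\tfrac\beta2\|x-y\|_2^2\ \text{ for all $i$ whenever }\|x-y\|_0\le s. \tag{3.1}$$

The variance lemma of Li et al. (2016) uses convexity of the components in its proof, which corresponds to $\beta=0$. Positive $\beta$ accommodates nonconvex components, such as those arising from noisy covariates.

### 3.1 Computational Theory

The analysis rests on three lemmas, all proved in the Appendix. For $z=\mathcal T(g)$, let

$$V_g(u)=\omega(u)-\omega(z)-\langle g,u-z\rangle .$$

**Lemma 3.4.** Let $z=\mathcal T(g)$.

(i) For every $u$, we have $V_g(u)\ge\frac\chi2\|u-z\|^2$ under Option I and $V_g(u)\ge\frac\chi2\|u-z\|_2^2$ under Option II.

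(ii) If $\|u\|_0\le k^*$, then $V_g(u)\ge100\nu\|u-z\|^2$ under both options.

**Remark 3.5.** The modulus in (i) is of order $\xi/\log(ed/k^*)$ under Option I. Part (ii) shows that the logarithm disappears when $u$ is sparse. This lets us absorb the nonconvexity of $h$ at a level $s$ that does not grow with $d$.

**Lemma 3.6.** Let $q\le s/2$ and $L=\rho_q^++\beta$. For all $x,y\in\mathbb R^d$, with $v=x-y$,

$$-\frac{\nu\mu}2\|v\|^2\le-\frac{\nu\mu}{2M}\|v\|_1^2\le D_h(x,y)\le\frac L2N_q(v)^2. \tag{3.2}$$

For uniformly random $i$, the vector $\zeta=\nabla f_i(y)-\nabla f_i(x)+\nabla\mathcal F(x)-\nabla\mathcal F(y)$ has mean zero, and

$$\mathbb E\|\zeta\|_{(q)}^2\le8L\left[D_h(x,y)+(\mu+\beta)\|v\|^2\right]. \tag{3.3}$$

Finally, $|\langle g,u\rangle|\le\|g\|_{(q)}N_q(u)$ for all $g$ and $u$.

**Lemma 3.7.** For every $x$, the vector $\widehat\theta=\mathrm{Round}(x)$ has at most $(1+\xi)^3\bar\kappa k^*+2$ nonzero entries, and

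$$\mathbb E\widehat\theta=x,\qquad\mathbb E\|\widehat\theta-x\|_2^2\le\Phi(x),\qquad\mathbb E\mathcal F(\widehat\theta)\le G(x).$$

With probability at least $\xi/5$, it satisfies

$$\mathcal F(\widehat\theta)\le G(x)\quad\text{and}\quad\|\widehat\theta-x\|_2^2\le4\Phi(x)/\xi. \tag{3.4}$$

We can now state the main result. Let $\mathcal F^\circ=\min_{\|\theta\|_0\le k^*}\mathcal F(\theta)$ and $\mathcal E_0=\mathcal F(0)-\mathcal F^\circ$.

**Theorem 3.8.** Assume (3.1). Under Option I, let $q=k^*$. Under Option II, assume in addition that $\beta=0$ and that $q$ is an integer with $20\kappa_qk^*\le q\le s/2$. Given $\varepsilon>0$, set $L=\rho_q^++\beta$ and

$$R=\frac{360L}{n\mu\chi},\qquad\tau=\min\left\{\nu,\ R^{-1/2},\ \Big(\frac{\nu\mu}{R(\mu+\beta)}\Big)^{1/3}\right\},\qquad T\ge\frac n\tau\log\Big(4+\frac{4\mathcal E_0}\varepsilon\Big).$$

Then the output of AVRT always satisfies

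$$\|\widehat\theta\|_0\le(1+\xi)^3\bar\kappa k^*+2,$$

and for every $k^*$-sparse $\theta^*$,

$$\mathbb E\mathcal F(\widehat\theta)\le\mathcal F^\circ+\varepsilon,\qquad\mathbb E\|\widehat\theta-\theta^*\|_2^2\le\mathcal B:=\frac{8\varepsilon}\mu+\frac{144\|\nabla\mathcal F(\theta^*)\|_{(k^*)}^2}{\mu^2}. \tag{3.5}$$

Moreover, given $\delta\in(0,1)$, run the loop independently $\lceil6\log(2/\delta)\rceil$ times and keep the $x_T$ with the smallest value of $G$. Round it until (3.4) holds, at most $\lceil5\xi^{-1}\log(2/\delta)\rceil$ times. With probability at least $1-\delta$, the result satisfies

$$\mathcal F(\widehat\theta)\le\mathcal F^\circ+\varepsilon,\qquad\|\widehat\theta-\theta^*\|_2^2\le5\mathcal B/\xi. \tag{3.6}$$

**Remark 3.9** (Complexity). We have $\chi\ge\xi/(5\log(ed/k^*))$ under Option I and $\chi\ge\xi/2$ under Option II. If $\beta\le\mu$, the third term defining $\tau$ is, up to a constant, a weighted geometric mean of the first two. The expected number of component gradients is then $\log(4+4\mathcal E_0/\varepsilon)$ times

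$$\mathcal O\Big(\frac n\xi+\sqrt{\frac{n\kappa_{k^*}\log(ed/k^*)}\xi}\Big)\ \text{ (Option I)},\qquad\mathcal O\Big(\frac n\xi+\sqrt{\frac{n\kappa_q}\xi}\Big)\ \text{ (Option II)}.$$

The high probability version costs $\mathcal O(\log(2/\delta))$ times as much, counting component function values as well.

**Remark 3.10** (Comparison with SVRG-HT). The proof in Li et al. (2016) takes $k\ge161^2\kappa_s^2k^*$ and $s=2k+k^*$. This implies (3.1) with $\xi=1$ and $\beta=0$, and it permits $q=\lfloor s/2\rfloor$. Hence both options apply throughout their setting. Their estimation bound contains $\sqrt s\|\nabla\mathcal F(\theta^*)\|_\infty/\mu$, where $\sqrt s\ge\kappa_s\sqrt{k^*}$. The corresponding term from (3.5) is at most $12\sqrt{k^*}\|\nabla\mathcal F(\theta^*)\|_\infty/\mu$.

### 3.2 Statistical Theory

Consider sparse linear regression with one sample per component. The design is $A\in\mathbb R^{n\times d}$, the response is $Y\in\mathbb R^n$, and $f_i(\theta)=\frac12(Y_i-A_{i*}\theta)^2$. No bound on the upper restricted eigenvalues is assumed.

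**Corollary 3.11.** Suppose that $\|A_{*j}\|_2^2\le n$ and $|A_{ij}|\le B$ for all $i,j$, where $B\ge1$. Suppose also that $\|Av\|_2^2\ge n\mu\|v\|_2^2$ for all $s$-sparse $v$, where $129600k^*/\mu\le s\le d$. Then AVRT with Option I and $\xi=1$ uses

$$\mathcal O\left(B\sqrt{\log(ed/k^*)}\,\log(4+\mathcal F(0)/\varepsilon)\right)$$

passes over the data in expectation. Its output has at most $24k^*/\mu+2$ nonzero entries and satisfies $\mathbb E\mathcal F(\widehat\theta)\le\mathcal F^\circ+\varepsilon$ for every $Y$. If $Y\sim\mathcal N(A\theta^*,\sigma^2I)$ with $\|\theta^*\|_0\le k^*$, then

$$\mathbb E\|\widehat\theta-\theta^*\|_2^2\le\frac{8\varepsilon}\mu+\frac{576\,\sigma^2k^*\log(ed/k^*)}{\mu^2n}.$$

## 4 Discussion

Table 1 lists the guarantees for $\beta=0$, with constants and logarithms omitted. The symbol $\kappa_s^{\mathcal F}$ denotes the level-$s$ condition number of $\mathcal F$ itself.

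Table 1: Comparison with earlier methods.

| Method | Sparsity | Component gradients | Error floor |
|---|---|---|---|
| SVRG-HT (Li et al., 2016) | $\kappa_s^2k^*$ | $n+\kappa_s$ | yes |
| Liu and Barber (2020); Axiotis and Sviridenko (2022) | $\kappa_s^{\mathcal F}k^*$ | $n\kappa_s^{\mathcal F}$ | no |
| ARHT (Axiotis and Sviridenko, 2021) | $\tilde\kappa k^*$ | $n\tilde\kappa k^*$, plus restricted minimizations | no |
| AVRT | $\bar\kappa k^*$ | $n+\sqrt{n\kappa_{k^*}}$ | no |
| AVRT with $\mathcal F$ as a single component | $\tilde\kappa k^*$ | $n\sqrt{\min\{\tilde\kappa k^*,\kappa_s^{\mathcal F}\}}$ | no |

The last row uses $\rho_q^+\le q\rho_1^+$, which follows from Jensen's inequality as after Definition 3.3.

Known lower bounds leave little room in either column. Under a version of the Small-Set Expansion Hypothesis, Lin, Mirrokni and Woodruff (2026) rule out polynomial-time algorithms whose sparsity ratio is a fixed sublinear power of the restricted condition number. Woodworth and Srebro (2016) show that $n+\sqrt{n\kappa}$ is the optimal order, up to logarithms, for smooth strongly convex finite sums.

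Such finite sums embed in our setting even with $\bar\kappa\le2$. Let $\phi_i$ be convex and $L$-smooth on $\mathbb R^m$, with $\mu$-strongly convex average. Take $U=I_m\otimes\mathbf 1_p/\sqrt p$, $k^*=mp$, and

$$f_i(\theta)=\phi_i(U^\top\theta)+\tfrac\mu2\|(I-UU^\top)\theta\|_2^2.$$

Then $\kappa_{k^*}\le L/\mu$ and $\bar\kappa\le1+3L/(p\mu)$, and solving the sparse problem solves the original one.

Restarted mirror descent in $\ell_1$ geometry has been used for sparse recovery by Agarwal et al. (2012), Juditsky et al. (2020) and Ilandarideva et al. (2023). Those works estimate a sparse or nearly sparse minimizer of a convex risk. Theorem 3.8 assumes no such minimizer and competes with the best sparse value of an arbitrary finite sum satisfying (3.1).

Several ingredients come from earlier work.

* Step (S2) is the estimator of Johnson and Zhang (2013). Step (S3) is a form of dual averaging (Nesterov, 2009).
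* The coupling in (S1) and the cancellation of variance follow Allen-Zhu (2017), Hien et al. (2016) and Zhou, Shang and Cheng (2018). The random snapshot follows Kovalev et al. (2020).
* Relaxing support indicators and then rounding at random appears in Pilanci et al. (2015). Algorithm 2 uses the cube method of Deville and Tillé (2004).
* The sampling argument in Lemma 3.6 is Maurey's method, as in the transfer principle of Oliveira (2016).

The result has limitations. The constant in (3.1) is not optimized, and it is much larger than those needed by the full-gradient methods in Table 1. The algorithm needs bounds on the curvature constants. Its iterates may be dense, so we use Definitions 3.1 and 3.2 at arbitrary base points, as they are stated by Li et al. (2016). We do not treat the local, low-rank or asynchronous variants.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.8

The sparsity bound is part of Lemma 3.7. Write $V_t=V_{g_t}$, and let $\mathbb E_t$ denote expectation given the history before iteration $t$.

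**Part 1: one iteration.** Drop the index $t$ from $x,y,z,g$, and mark index $t+1$ by a superscript $+$. Put

$$\Delta=z^+-z,\qquad\bar x=(1-\tau)x+\tau z^+=y+\tau\Delta,\qquad\zeta=v_t-\nabla\mathcal F(y).$$

Step (S3) says that

$$-(\nabla h(y)+\zeta)/\mu=g^++\tfrac{1-2\eta}{2\eta}(g^+-g).$$

For any fixed $u$, we have $\langle g^+-g,u-z^+\rangle=V_t(u)-V_t(z^+)-V_{t+1}(u)$. Therefore

$$\tau\left[\langle\nabla h(y)+\zeta,z^+-u\rangle+\mu\omega(z^+)-\mu\omega(u)\right]=\frac{n\mu}2\left[(1-2\eta)\big(V_t(u)-V_t(z^+)\big)-V_{t+1}(u)\right]. \tag{5.1}$$

The upper bound in (3.2), applied to $D_h(\bar x,y)$, gives

$$h(\bar x)\le(1-\tau)[h(x)-D_h(x,y)]+\tau[h(u)-D_h(u,y)]+\tau\langle\nabla h(y),z^+-u\rangle+\tfrac{L\tau^2}2N_q(\Delta)^2.$$

Add $\mu\omega(\bar x)\le(1-\tau)\mu\omega(x)+\tau\mu\omega(z^+)$, and use (5.1) and $2\eta\le1/2$. This yields

$$G(\bar x)\le(1-\tau)G(x)+\tau G(u)+\tfrac{n\mu}2\left[(1-2\eta)V_t(u)-V_{t+1}(u)\right]+\mathrm{Err}, \tag{5.2}$$

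where

$$\mathrm{Err}=-(1-\tau)D_h(x,y)-\tau D_h(u,y)-\tau\langle\zeta,z^+-u\rangle+\tfrac{L\tau^2}2N_q(\Delta)^2-\tfrac{n\mu}4V_t(z^+).$$

Let $\gamma=\min\{1,\nu\mu/(\tau(\mu+\beta))\}$. The choice of $\tau$ gives $R\tau^2\le\gamma$. We have $\mathbb E_t\langle\zeta,z-u\rangle=0$, and by Lemma 3.6 and Young's inequality,

$$-\tau\langle\zeta,\Delta\rangle\le\frac\gamma{16L}\|\zeta\|_{(q)}^2+\frac{4L\tau^2}\gamma N_q(\Delta)^2.$$

Applying (3.3), we get $\mathbb E_t\mathrm{Err}\le E_1+E_2+\mathbb E_tE_3$, where

$$E_1=-\left(1-\tau-\tfrac\gamma2\right)D_h(x,y)+\tfrac\gamma2(\mu+\beta)\|x-y\|^2,\qquad E_2=-\tau D_h(u,y),$$

$$E_3=\tfrac{5L\tau^2}\gamma N_q(\Delta)^2-\tfrac{n\mu}4V_t(z^+).$$

Since $0\le1-\tau-\gamma/2\le1$ and $x-y=\tau(x-z)$, the lower bound in (3.2) gives

$$E_1\le\tfrac{\tau^2}2\big(\nu\mu+\gamma(\mu+\beta)\big)\|x-z\|^2\le\tau\nu\mu\|x-z\|^2,\qquad E_2\le\tfrac{\tau\nu\mu}2\|y-u\|^2.$$

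For $E_3$, note that $5L\tau^2/\gamma\le5L/R=n\mu\chi/72$. We use (2.2) and Lemma 3.4(i).

* Under Option I, $N_q(\Delta)^2\le9\|\Delta\|^2\le18V_t(z^+)/\chi$. Hence $E_3\le0$.
* Under Option II, $\gamma=1$, $M\le2k^*$ and $N_q(\Delta)^2\le4V_t(z^+)/\chi+(4k^*/q)\|\Delta\|^2$. Hence $E_3\le(20\kappa_qk^*/q)\mu\tau^2\|\Delta\|^2\le\tau\nu\mu\|\Delta\|^2$.

By (S4), $\mathbb E_tG(x^+)=(1-\frac1n)G(x)+\frac1n\mathbb E_tG(\bar x)$. So (5.2) implies

$$\begin{aligned}\mathbb E_t\left[G(x^+)-G(u)+\tfrac\mu2V_{t+1}(u)\right]\le{}&(1-\eta)[G(x)-G(u)]+\tfrac\mu2(1-2\eta)V_t(u)\\&+\eta\nu\mu\,\mathbb E_t\left[\|x-z\|^2+\tfrac12\|y-u\|^2+\|\Delta\|^2\right].\end{aligned} \tag{5.3}$$

**Part 2: a contracting potential.** Let $\theta^\circ$ be a $k^*$-sparse vector with $\mathcal F(\theta^\circ)=\mathcal F^\circ$. It exists by Definition 3.1, and $G(\theta^\circ)=\mathcal F^\circ$. By (3.2) and $\omega\ge\frac14\|\cdot\|^2$, the function $G$ is coercive, so it has a minimizer $\bar\theta$. Put $\Gamma=\mathcal F^\circ-G(\bar\theta)\ge0$.

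First-order optimality gives $\bar g:=-\nabla h(\bar\theta)/\mu\in\partial\omega(\bar\theta)$. Hence, for every $u$,

$$G(u)-G(\bar\theta)=D_h(u,\bar\theta)+\mu V_{\bar g}(u). \tag{5.4}$$

Taking $u=\theta^\circ$ and using (3.2) and Lemma 3.4(ii), we obtain

$$\Gamma\ge99\nu\mu\|\bar\theta-\theta^\circ\|^2. \tag{5.5}$$

Let $X_t=\|x_t-\theta^\circ\|^2$ and $Z_t=\|z_t-\theta^\circ\|^2$. Since $\|y-\theta^\circ\|^2\le X_t+Z_t$, the last bracket in (5.3) is at most

$$3X_t+5Z_t+2Z_{t+1}+\|u-\theta^\circ\|^2.$$

By Cauchy–Schwarz and $\tau\le1/3$,

$$\|\bar x-\theta^\circ\|^2\le\frac{(1-\tau)^2}{1-\tau/3}X_t+3\tau Z_{t+1}\le\left(1-\tfrac32\tau\right)X_t+3\tau Z_{t+1}.$$

It follows that

$$\mathbb E_tX_{t+1}\le\left(1-\tfrac32\eta\right)X_t+3\eta\,\mathbb E_tZ_{t+1}. \tag{5.6}$$

Average (5.3) over $u\in\{\theta^\circ,\bar\theta\}$ and add $6\nu\mu$ times (5.6). With $H_t=G(x_t)-\mathcal F^\circ+\Gamma/2+6\nu\mu X_t$, the result is

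$$\begin{aligned}\mathbb E_t\left[H_{t+1}+\tfrac\mu4\big(V_{t+1}(\theta^\circ)+V_{t+1}(\bar\theta)\big)\right]\le{}&(1-\eta)H_t+\tfrac\mu4(1-2\eta)\big(V_t(\theta^\circ)+V_t(\bar\theta)\big)\\&+\eta\nu\mu\left[5Z_t+20\,\mathbb E_tZ_{t+1}+\tfrac12\|\bar\theta-\theta^\circ\|^2\right].\end{aligned}$$

By Lemma 3.4(ii) and (5.5), the second line is at most

$$\tfrac{\eta\mu}{20}V_t(\theta^\circ)+\tfrac{\eta\mu}5\mathbb E_tV_{t+1}(\theta^\circ)+\tfrac{\eta\Gamma}6.$$

Define

$$\Psi_t=H_t-\tfrac\Gamma6+\mu\left(\tfrac14-\tfrac\eta5\right)V_t(\theta^\circ)+\tfrac\mu4V_t(\bar\theta).$$

Since $\frac14(1-2\eta)+\frac\eta{20}\le(1-\eta)(\frac14-\frac\eta5)$, we have shown that $\mathbb E_t\Psi_{t+1}\le(1-\eta)\Psi_t$. Thus $\mathbb E\Psi_T\le(1-\eta)^T\Psi_0$. This step does not require $\Psi_t\ge0$.

We now bound $\Psi_0$, using $V_0=\omega$. Optimality of $\theta^\circ$ on its support gives $\langle\nabla\mathcal F(\theta^\circ),\theta^\circ\rangle=0$, so Definition 3.1 yields

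$$\mu\omega(\theta^\circ)=\tfrac\mu2X_0\le\mathcal E_0.$$

Since $\omega$ is homogeneous of degree two, $V_{\bar g}(0)=\omega(\bar\theta)$. Then (5.4) with $u=0$ and (3.2) give

$$\mathcal E_0+\Gamma\ge(1-2\nu)\mu\omega(\bar\theta)\ge\tfrac34\mu\omega(\bar\theta).$$

Consequently,

$$\Psi_0\le\left(1+12\nu+\tfrac14+\tfrac13\right)\mathcal E_0+\tfrac23\Gamma\le2\mathcal E_0+\tfrac23\Gamma.$$

The choice of $T$ gives $(1-\eta)^T\le\frac14$ and $(1-\eta)^T\mathcal E_0\le\frac\varepsilon4$. As $\Psi_T\ge G(x_T)-\mathcal F^\circ+\Gamma/3$, we conclude that

$$\mathbb EG(x_T)\le\mathcal F^\circ+\varepsilon/2-\Gamma/6. \tag{5.7}$$

Together with Lemma 3.7, this proves the first bound in (3.5).

**Part 3: estimation error.** Let $S=\mathrm{supp}(\theta^*)$ and $\Lambda=\|\nabla\mathcal F(\theta^*)\|_{(k^*)}$. For any $x$, put $Q(x)=\|x-\theta^*\|_2^2+\Phi(x)$. The optimal weights of $x$ in (2.1) show that $\|x_{S^c}\|^2\le\|x_{S^c}\|_2^2+\Phi(x)$. Hence

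$$\|x-\theta^*\|^2\le2\|(x-\theta^*)_S\|_2^2+2\|x_{S^c}\|^2\le2Q(x).$$

By (2.2), (3.2) and $a\le1/2$,

$$\begin{aligned}G(x)-\mathcal F(\theta^*)&=\langle\nabla\mathcal F(\theta^*),x-\theta^*\rangle+D_h(x,\theta^*)+\tfrac\mu2\|x-\theta^*\|_2^2+\tfrac{(1-a)\mu}2\Phi(x)\\&\ge-2\Lambda\sqrt{2Q(x)}+\left(\tfrac14-\nu\right)\mu Q(x)\ \ge\ \tfrac\mu8Q(x)-18\Lambda^2/\mu.\end{aligned}$$

The last step uses $2\Lambda\sqrt{2Q}\le\mu Q/9+18\Lambda^2/\mu$. Since $\mathcal F^\circ\le\mathcal F(\theta^*)$,

$$Q(x)\le8(G(x)-\mathcal F^\circ)/\mu+144\Lambda^2/\mu^2. \tag{5.8}$$

Lemma 3.7 gives $\mathbb E[\|\widehat\theta-\theta^*\|_2^2\mid x_T]\le Q(x_T)$. So (5.7) and (5.8) prove the second bound in (3.5).

**Part 4: high probability.** By (5.7), the nonnegative variable $G(x_T)-G(\bar\theta)$ has mean at most $\frac56(\Gamma+\varepsilon)$. Markov's inequality gives

$$\mathbb P\big(G(x_T)>\mathcal F^\circ+\varepsilon\big)\le5/6.$$

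The selected point $x$ therefore satisfies $G(x)\le\mathcal F^\circ+\varepsilon$ except with probability $\delta/2$. By Lemma 3.7, some rounding satisfies (3.4) except with probability $\delta/2$. On both events, $\mathcal F(\widehat\theta)\le\mathcal F^\circ+\varepsilon$. Also, by (5.8),

$$\|\widehat\theta-\theta^*\|_2^2\le\left(\|x-\theta^*\|_2+\sqrt{4\Phi(x)/\xi}\right)^2\le(1+4/\xi)Q(x)\le5\mathcal B/\xi.$$

This proves (3.6). ∎

### 5.2 Proof of Corollary 3.11

We may take $\beta=0$, $\ell_{ij}=A_{ij}^2$, $\bar\rho=3$ and $\rho_{k^*}^+=k^*B^2$. Then (3.1) holds with $\xi=1$. Any $s$ columns of $A$ are linearly independent, so $n\ge s\ge k^*/\mu$, and hence $\kappa_{k^*}\le B^2n$. Since $\mathcal E_0\le\mathcal F(0)$, Theorem 3.8 and Remark 3.9 give the computational claims.

In the Gaussian model, the entries of $W=\sqrt n\,\nabla\mathcal F(\theta^*)/\sigma$ are centered Gaussian variables of variance at most one. Two applications of Jensen's inequality give

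$$\exp\left(\frac{\mathbb E\|W\|_{(k^*)}^2}{4k^*}\right)\le\frac1{k^*}\sum_{j=1}^d\mathbb Ee^{W_j^2/4}\le\frac{\sqrt2\,d}{k^*}.$$

Thus $\mathbb E\|\nabla\mathcal F(\theta^*)\|_{(k^*)}^2\le4\sigma^2k^*\log(ed/k^*)/n$. Apply (3.5) conditionally on $Y$ and take expectations. ∎

## 6 Appendix

### 6.1 Proof of Lemma 3.4

The proof uses only $g\in\partial\omega(z)$, so part (i) also shows that $\mathcal T$ is single valued.

(i) Under Option II, the claim holds because $\omega-\frac a2\|\cdot\|_2^2$ is convex.

Under Option I, let $p=2r/(r+1)=1+\chi$. The two-point inequality of Bonami (1970) states that, for $1\le p\le2$ and real $b,b'$,

$$\Big(\frac{b+b'}2\Big)^2+(p-1)\Big(\frac{b-b'}2\Big)^2\le\Big(\frac{|b|^p+|b'|^p}2\Big)^{2/p}.$$

Let $w,w'$ be optimal in (2.1) for $x,x'$, and set $\bar w_j=\big((w_j^r+(w_j')^r)/2\big)^{1/r}$. Then $\bar w\in\mathcal W$. Since $p/(2-p)=r$, Hölder's inequality gives

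$$\Big(\frac{|x_j|^p+|x_j'|^p}2\Big)^{2/p}\le\frac{\bar w_j}2\Big(\frac{x_j^2}{w_j}+\frac{(x_j')^2}{w_j'}\Big).$$

Combine the two inequalities, divide by $\bar w_j$, and sum over $j$. Indices with $\bar w_j=0$ contribute nothing. We obtain

$$\Big\|\frac{x+x'}2\Big\|^2+\chi\Big\|\frac{x-x'}2\Big\|^2\le\frac{\|x\|^2+\|x'\|^2}2.$$

For $\varphi(t)=V_g(z+t(u-z))\ge0$, this implies

$$\frac{\varphi(t)}t\ge\frac{\varphi(t/2)}{t/2}+\frac{\chi t}4\|u-z\|^2.$$

Summing over $t=1,\frac12,\frac14,\dots$ gives $\varphi(1)\ge\frac\chi2\|u-z\|^2$.

(ii) The vector $b=(g-az)/(1-a)$ is a subgradient of $\frac12\|\cdot\|^2$ at $z$. Put $V'=\frac12\|u\|^2-\frac12\|z\|^2-\langle b,u-z\rangle$. Then

$$V_g(u)=(1-a)V'+\tfrac a2\|u-z\|_2^2\ge V'/2.$$

Let $w$ be optimal for $z$ in (2.1). The pair $(z,w)$ maximizes $\langle b,z\rangle-\frac12\sum_jz_j^2/w_j$ over $\mathbb R^d\times\mathcal W$. Hence $z_j=w_jb_j$, and $w$ maximizes $\sum_jw_jb_j^2$ over $\mathcal W$. With $S=\mathrm{supp}(u)$, define

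$$P_1=\|u-b_S\|_2^2,\qquad P_2=\sum_{j\notin S}w_jb_j^2,\qquad P_3=\sum_{j\in S}(1-w_j)b_j^2.$$

Since $\|u\|=\|u\|_2$ and $\|z\|^2=\langle b,z\rangle=\sum_jw_jb_j^2$, we have $2V'=P_1+P_2-P_3$.

Let $\lambda=\xi/(1+\xi)$. The weight vector equal to $1$ on $S$ and to $\lambda w_j$ elsewhere lies in $\mathcal W$, because $k^*+\lambda^rK\le K$. Comparing it with the maximizer $w$ gives $P_2-P_3\ge\lambda P_2$.

Now write $z-u=(b_S-u)+(z-b)_S+z_{S^c}$. The three terms have norms at most $\sqrt{P_1}$, $\sqrt{P_3}\le\sqrt{P_2}$ and $\sqrt{P_2}$. Therefore

$$\|z-u\|^2\le\big(\sqrt{P_1}+2\sqrt{P_2}\big)^2\le\Big(1+\frac4\lambda\Big)(P_1+\lambda P_2)\le\frac{18}\xi V'\le\frac{36}\xi V_g(u).$$

Since $\xi/36=100\nu$, this is the claim. ∎

### 6.2 Proof of Lemma 3.6

Convolution with a smooth, compactly supported probability density preserves the bounds in Definitions 3.1–3.3 and (3.1). Values and gradients converge as the support shrinks. We may therefore assume that all functions are twice continuously differentiable. We will use the following consequence of (3.1) and $M\le4k^*$:

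$$3\bar\rho M/s\le\nu\mu,\qquad\text{and hence}\qquad3M/s\le1. \tag{6.1}$$

*From sparse to dense directions.* Let $f$ be convex along $s$-sparse directions, with $\partial_{jj}f\le\ell_j$ everywhere. We claim that, for all $y,v$ and all $u$ with $\|u\|_0\le s/2$,

$$D_f(y+v+u,y)\ge-\frac3{2s}J,\qquad J=\|v\|_1\sum_j\ell_j|v_j|. \tag{6.2}$$

The case $v=0$ is immediate. Otherwise, let $m=\lceil s/2\rceil$. Let $\widehat v$ be the average of $m$ independent vectors, each equal to $\|v\|_1\mathrm{sign}(v_j)\mathbf e_j$ with probability $|v_j|/\|v\|_1$. Then $u+\widehat v$ is $s$-sparse. For the Hessian $H$ of $f$ at any point,

$$0\le\mathbb E(u+\widehat v)^\top H(u+\widehat v)\le(u+v)^\top H(u+v)+\frac{J-v^\top Hv}m.$$

Taking $u=0$ gives $v^\top Hv\ge-J/(m-1)$. Substituting this back gives

$$(u+v)^\top H(u+v)\ge-J/(m-1)\ge-3J/s.$$

Taylor's formula now proves (6.2). Applying it with $f=h$, $\ell_j=\bar\rho$ and $u=0$, and using (6.1) and (2.2), gives the lower bounds in (3.2).

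*Upper bounds.* Split $v$ into blocks $v^{(1)},v^{(2)},\dots$ of $q$ entries, in decreasing order of magnitude. Since $\|v^{(l+1)}\|_2\le\|v^{(l)}\|_1/\sqrt q$, we have $\sum_l\|v^{(l)}\|_2\le N_q(v)$. Applying Cauchy–Schwarz on each block gives the last claim of the lemma.

Any Hessian $H$ of $\mathcal F$ is positive semidefinite on every set of at most $2q$ coordinates. Hence $(v^{(l)})^\top Hv^{(l')}\le\rho_q^+\|v^{(l)}\|_2\|v^{(l')}\|_2$. It follows that $D_h(x,y)\le D_{\mathcal F}(x,y)\le\frac L2N_q(v)^2$.

*Variance.* Let $\tilde f_i=f_i+\frac\beta2\|\cdot\|_2^2$, $b_i=\nabla\tilde f_i(x)-\nabla\tilde f_i(y)$ and $u_i=-\mathcal H_q(b_i)/L$. By (6.2) and smoothness at level $q$,

$$-\frac3{2s}\|v\|_1\sum_j(\ell_{ij}+\beta)|v_j|\le D_{\tilde f_i}(x+u_i,y)\le D_{\tilde f_i}(x,y)-\frac{\|b_i\|_{(q)}^2}{2L}.$$

Average over $i$, and use (2.2) and (6.1):

$$\frac{\mathbb E\|b_i\|_{(q)}^2}{2L}\le D_h(x,y)+\frac{\mu+\beta}2\|v\|_2^2+\frac{3(\bar\rho+\beta)}{2s}\|v\|_1^2\le D_h(x,y)+(\mu+\beta)\|v\|^2.$$

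Finally, $\zeta=\mathbb Eb_i-b_i$ and $\|\cdot\|_{(q)}$ is a norm, so $\mathbb E\|\zeta\|_{(q)}^2\le4\,\mathbb E\|b_i\|_{(q)}^2$. This proves (3.3). ∎

### 6.3 Proof of Lemma 3.7

All sums run over $\mathrm{supp}(x)$. Every move preserves

$$\sum_j\widehat\pi_j=\sum_j\pi_j\le cM=(1+\xi)^3\bar\kappa k^*.$$

At most two entries remain fractional at the end, which gives the sparsity bound.

The process $\widehat\pi$ is a martingale with entries in $[0,1]$. Hence $\mathbb E\widehat\theta=x$, and by convexity,

$$\mathbb E(\widehat\pi_j-\pi_j)^2\le\pi_j(1-\pi_j),\qquad\mathbb E|\widehat\pi_j-\pi_j|\le2\pi_j(1-\pi_j).$$

Since $c\ge1$, we have $1/\pi_j-1\le(1/w_j-1)/c$. Thus $\mathbb E\|\widehat\theta-x\|_2^2\le\Phi(x)/c$. By Cauchy–Schwarz and $\sum_j|\widehat\pi_j-\pi_j|\le2cM$, we also have

$$\mathbb E\|\widehat\theta-x\|_1^2\le2cM\sum_j\frac{x_j^2}{\pi_j^2}\,\mathbb E|\widehat\pi_j-\pi_j|\le4M\Phi(x). \tag{6.3}$$

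Put $J=G(x)-\mathcal F(x)=\frac{(1-a)\mu}2\Phi(x)\ge\frac\mu4\Phi(x)$. The vector $(x_j\widehat\pi_j/\pi_j)_j$ moves from $x$ to $\widehat\theta$ by 3-sparse martingale increments. Apply Definition 3.3 to each increment. The linear terms have mean zero and the increments are orthogonal in expectation, so

$$\mathbb E\mathcal F(\widehat\theta)-\mathcal F(x)\le\frac{\bar\rho}2\mathbb E\|\widehat\theta-x\|_2^2\le\frac{\bar\rho\,\Phi(x)}{2c}=\frac J{1+\xi}. \tag{6.4}$$

This proves the claims in expectation.

If $\Phi(x)=0$, then $\widehat\theta=x$ and (3.4) holds. Suppose that $\Phi(x)>0$. Every move preserves the inner product with $\nabla\mathcal F(x)$, so $\mathcal F(\widehat\theta)-\mathcal F(x)=D_{\mathcal F}(\widehat\theta,x)$. By (3.2),

$$\Xi:=\mathcal F(\widehat\theta)-\mathcal F(x)+\frac{\nu\mu}{2M}\|\widehat\theta-x\|_1^2\ge0.$$

By (6.3) and (6.4), $\mathbb E\,\Xi\le(1-\xi/2+8\nu)J$. Markov's inequality shows that $\Xi\le J$, and hence $\mathcal F(\widehat\theta)\le G(x)$, with probability at least $\xi/2-8\nu$. Again by Markov's inequality, the second condition in (3.4) fails with probability at most $\xi/4$. Both conditions therefore hold with probability at least $\xi/4-8\nu\ge\xi/5$. ∎
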